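# TopoExplore from a Single Cell: Self-Sustaining Holes and an Unconditional Separation from Go-Explore

Claude

*Autonomous unpublished manuscript*

## Abstract

TopoExplore adds to Go-Explore a selection bonus on the rims of holes in the visited set. Its existing separation theorem starts from an archive that already contains everything except the interiors of $k$ chambers. We remove that assumption. Once the rollout length exceeds a constant, filling holes creates further holes, and in open space this process sustains itself. In an open field of $N$ cells with total wall length $W$, TopoExplore started from one cell enters and fills every chamber in $O(N+W\log N)$ iterations, with probability $1-O(1/N)$. Go-Explore needs $\Omega(N^{3/2})$ iterations to enter any chamber, and $\Omega(N^2)$ in some such fields. No algorithm can avoid the term linear in $N$. We also give a bound for arbitrary grid worlds, in which TopoExplore pays for distance only along narrow passages, and we show that our logarithmic threshold for "narrow" has the right order.

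## 1 Introduction

Go-Explore (Ecoffet et al., 2019; 2021) made progress on hard exploration with a simple loop: store the visited cells, return to one, and act randomly from there. Its weakness is dilution. As the archive grows, ever more selections go to cells from which nothing new can be reached.

Carlson (2026) proposed TopoExplore, which moves a fixed share of the selections to the rims of regions that the archive surrounds. The main guarantee there, Theorem 2, concerns the end of a run. Given that everything outside $k$ chambers is archived, TopoExplore enters them all in a time governed by their rims and interiors, and Go-Explore is unlikely to do so within the same budget. The cost of reaching that state is not counted. The theorem therefore does not say which method is faster over a whole run.

We show that TopoExplore is polynomially faster over a whole run, for a reason that does not involve chambers. A planar random walk encircles a square much more easily than it covers one. By the time a square has been filled, its neighbours have almost certainly been encircled, and the bonus then causes them to be filled too. The small holes that rollouts leave behind thus carry the bonus outward with the frontier.

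**Primary contributions.**

1. **The bonus sustains itself.** Even on the empty plane, TopoExplore has a live hole at all but a bounded expected number of iterations. In $t$ iterations it finds $\Theta(t)$ cells in expectation, against $O(t^{2/3})$ for Go-Explore (Theorem 1).
2. **A separation without conditioning.** We bound both methods from a single starting cell in every finite grid world (Theorem 2). In open fields with few walls the bound for TopoExplore is optimal up to a constant.
3. **The width requirement is sharp.** In a corridor whose width is a small multiple of $\log N$, TopoExplore needs nearly quadratic time (Theorem 3).

## 2 Background and Related Work

**Archives.** The algorithm, the grid model, the dilution argument and the idea of charging failed attempts to counters are Carlson's (2026). To our knowledge that paper contains the only earlier analysis of TopoExplore. Its bound from a single cell, Lemma 5, is at least quadratic in $N$ for both methods. Frontier exploration (Yamauchi, 1997) targets the outer boundary explicitly, whereas TopoExplore's added term does not.

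**Random growth.** Our bound for Go-Explore uses the continuous-time embedding and path counting familiar from Richardson's (1973) growth model. Manin, Roldán and Schweinhart (2020) show that the Eden cluster has many holes, and Damron, Gold, Lam and Shen (2022) do so for first-passage percolation. Beneš (2008) counts the holes of a single planar walk. None of these processes reacts to its holes. We need holes to persist under a rule that seeks them out and fills them.

**Tools.** We use recurrence of the planar simple random walk, Donsker's theorem, and the fact that the expected number $\rho(j)$ of cells visited in $j$ steps is $o(j)$ (Dvoretzky and Erdős, 1951). Coarse-graining followed by a count of bad paths is the classical Peierls method (see Grimmett, 1999).

## 3 Method

**Setup.** Each iteration selects an archived cell with probability proportional to its score, restores it, and takes $L$ uniformly random actions. Go-Explore's scores lie in $[1,s_{\max}]$. TopoExplore adds a bonus on the rim of each hole and retires a rim cell after $u_{\max}$ attempts. We analyse this rule as published.

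**What TopoExplore guarantees from one cell.** Fix $s_{\max}$, the bonus gain $\alpha>0$ and a sufficiently large constant $L$. Call a cell *wide* if no obstacle lies within distance $C\log N$ of it, for a suitable constant $C$, and *narrow* otherwise. Appendix A gives exact statements and proofs.

**Theorem 1 (Self-sustaining holes, informal).** *The expected number of iterations at which the archive's outer boundary contains a wide cell, yet no hole is live, is bounded independently of the world.*

**Theorem 2 (Unconditional separation, informal).** *Take $u_{\max}=\lceil 7\ln N\rceil$. If the chambers can be reached and surrounded through wide cells, TopoExplore fills them all in $O(N+W\log N)$ expected iterations. If doing so requires paths with up to $d$ narrow cells, the bound is $O(N(d+\log N))$. Go-Explore needs $\Omega(D\,V(cD))$ iterations to reach graph distance $D$, where $V(j)$ counts the free cells within $j$ moves of the start.*

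**Theorem 3 (Sharpness of the width, informal).** *For each $\varepsilon>0$ there is $c>0$ such that TopoExplore needs $n^{2-\varepsilon}$ iterations to cross a corridor of length $n$ and width $c\log n$.*

## 4 Results

### 4.1 Open fields

Let the world be the square of radius $3n$ about the start. Place chambers, decoys and mazes anywhere between radii $n$ and $2n$, leaving one straight lane of wide cells from the start to the outer margin. Nesting is allowed and doors may be close together. Then $N=\Theta(n^2)$, and the lane together with a circuit in the margin surrounds every chamber.

By Theorem 2, TopoExplore fills all chambers within $O(N+W\log N)$ iterations. Except with probability $e^{-\Omega(\sqrt N)}$, Go-Explore enters none within $cN^{3/2}$ iterations. For $W=O(N/\log N)$ the two separations compare as follows.

| | Carlson (2026), Theorem 2 | Theorem 2 here, open field |
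|---|---|---|
| Initial archive | all cells outside the chambers | one cell |
| Constant bonus share | assumed | proved, apart from $O(1)$ expected iterations |
| Rollout length | below the distance between doors | above a constant |
| Budget $N^*$ | covers the final phase | $O(N)$ for the whole run |
| TopoExplore | enters all with probability $\ge 1/2$ | fills all with probability $1-O(1/N)$ |
| Go-Explore | is unlikely to enter all | is unlikely to enter any |

If the only approach to a chamber is a serpentine corridor of length $\Theta(N)$ inside the annulus, Go-Explore needs $\Omega(N^2)$ iterations. TopoExplore still needs only $O(N\log N)$.

**The linear term is necessary.** Put one chamber of bounded size in a uniformly random one of $\Theta(N)$ disjoint slots. Consider any algorithm that learns about a cell only by trying to step on it. It behaves as in the empty field until it tries a cell of the chosen slot. In $t$ iterations it tries at most $Lt$ cells, so it enters the chamber with probability $O(Lt/N)$.

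**Constant gate budgets.** Suppose each door is within $O(\log N)$ moves of a cell joined to the start through wide cells. Then Theorem 2(iii) gives entry into all chambers in $O(N\log N)$ expected iterations, even with $u_{\max}=1$.

### 4.2 The late phase

The earlier setting needs no assumption on width or rollout length. Suppose the $n$ unarchived free cells already lie in holes, all counters are zero, and $u_{\max}\ge 7\ln N$. Lemmas 1 and 2 bound the expected time to archive them all by $O(n+u_{\max}W)$, where $W$ includes the walls of decoys. In Carlson's bound the interior volume is also multiplied by $u_{\max}$.

## 5 Conclusion

TopoExplore's advantage does not depend on being handed an explored world. With long enough rollouts, the holes made by its own random walk keep selection near the frontier until the obstacles have been surrounded. We leave open the shortest rollout length for which this happens.

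## A Theory

### A.1 The model

**Grid world.** The free cells form a 4-connected set $F\subseteq\mathbb Z^2$. Either $2\le N=|F|<\infty$ or, where stated, $F=\mathbb Z^2$. A rollout takes $L$ independent uniform actions among the four directions, and a move out of $F$ leaves the agent in place. Every visited cell is archived. The archive after iteration $t$ is $A_t$, with $A_0=\{x_0\}$ unless stated otherwise. We write $A$ for the archive at the start of the iteration under discussion.

**Notation.** Adjacency means 4-adjacency. Distance means $\ell_\infty$ distance unless we say graph distance, which is measured in $F$. The set $\Lambda_j(Y)$ consists of the cells within distance $j$ of $Y$.

For finite $Y$, let $\operatorname{hull}(Y)$ be $Y$ together with the bounded components of $\mathbb Z^2\setminus Y$. This operation is monotone and idempotent. The bounded components lie strictly inside the bounding box of $Y$. The *wall length* $W$ counts adjacent pairs $(x,h)$ with $x\in F$ and $h\in\operatorname{hull}(F)\setminus F$.

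**Holes and rims.** A *hole* is a bounded component of $\mathbb Z^2\setminus A$. Holes correspond to the $H_1$ classes used by the algorithm. For any component $R$ of $\mathbb Z^2\setminus A$, bounded or not, $\operatorname{rim}(R)$ is the set of archived cells adjacent to $R$.

Every rim is 8-connected. Indeed, $A$ is connected, so both $R$ and its complement are connected. By planar duality, the finitely many edges between them are dual to a single cycle. Consecutive edges lie on a common unit square, so their archived endpoints are equal or 8-adjacent.

**Width.** Let $C_0$ be the absolute constant fixed in Section A.3, and put $r=\lceil C_0\ln N\rceil$. A cell $x$ is *wide* if $\Lambda_{r+2L}(x)\subseteq F$, and *narrow* otherwise. When $F=\mathbb Z^2$, we take $r=\infty$ and all cells are wide. Let $\Omega_d$ be the set of cells reachable from $x_0$ by a free path with at most $d$ narrow cells. The letter $C$ denotes absolute constants.

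### A.2 The two selection rules

**Go-Explore.** Selection is proportional to a history-dependent $\mathrm{CellScore}(x)\in[1,s_{\max}]$. We use no other property of this score.

**Gates.** Each hole $R$ has a counter $u(x,R)$ for each rim cell $x$, initially zero. The cell is *active* for $R$ while $u(x,R)<u_{\max}$, and selecting it then increments the counter. Counters persist: when a hole shrinks or splits, each piece inherits them. A hole is *live* if it has an active cell. Holes are recomputed at every iteration.

**TopoExplore.** The score is
$$
\mathrm{CellScore}(x)+\alpha|A|\sum_{R\text{ live}}b(R)\,\psi(x,R).
$$
Here $b(R)\ge1$ is the inradius and $\psi(\cdot,R)$ is a probability distribution on the active cells of $R$. We regard each selection as either a *base draw*, from the first term, or a *bonus draw* of a pair $(x,R)$.

An iteration is *busy* if it starts with a live hole, and *idle* otherwise. A busy iteration is a bonus draw with conditional probability at least
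$$
\delta:=\alpha/(\alpha+s_{\max}).
$$
In an idle iteration, any prescribed archived cell is selected and any prescribed first action is taken with conditional probability at least
$$
\frac1{4s_{\max}|A|}\ \ge\ \frac1\mu,\qquad \mu:=4s_{\max}N. \tag{1}
$$

### A.3 Machinery

The first two lemmas concern TopoExplore with any $L\ge1$. They allow any connected $A_0$ with $|F\setminus A_0|\le n$ and all counters zero.

**Lemma 1 (Busy iterations).** *Put $\beta_n=4\delta^{-1}(n+u_{\max}W)$. The total number of busy iterations has mean at most $\beta_n$. It exceeds $2\beta_n$ with probability at most $e^{-n/4}$.*

*Proof.* At a bonus draw $(x,R)$, pick a neighbour $h\in R$ of $x$. If $h$ is free, it is archived with probability at least $1/4$. Otherwise $(x,h)$ is one of the $W$ wall pairs, and we charge the draw to it. Each charge raises the counter of $x$ for the hole containing $h$, so a pair is charged at most $u_{\max}$ times.

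Thus each busy iteration archives a cell or makes a charge with conditional probability at least $\delta/4$. This can happen at most $n+u_{\max}W$ times. Comparison with independent trials gives the mean, and the Chernoff bound gives the tail. ∎

**Lemma 2 (Wrong seals).** *The expected number of idle iterations at which some hole contains a free cell is at most $\mu n(3/4)^{u_{\max}}$.*

*Proof.* Call a free cell *missed* if it is still unarchived after $u_{\max}$ rollouts have been launched from its neighbours. A given cell is ever missed with probability at most $(3/4)^{u_{\max}}$. By (1), it then stays unarchived for at most $\mu$ idle iterations in expectation.

If a hole contains a free cell, connectivity of $F$ gives a free cell $h$ in that hole adjacent to a rim cell. At an idle iteration this rim cell is retired, so $h$ is missed. Sum over $h$. ∎

**Lemma 3 (Parallel tasks).** *Consider at most $N$ tasks, each finished after at most $j$ successes, and a class of iterations whose membership is determined by the past. Suppose that at each such iteration each unfinished task has a success with conditional probability at least $1/\mu$. Then all tasks finish within $2\mu(j+\ln N)$ such iterations in expectation.*

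*Proof.* The count $Z$ for one task is dominated by a sum of $j$ independent geometric variables of mean $\mu$. Each is dominated by $1+\mu E$ with $E$ standard exponential. As $\mu\ge4$,
$$
\mathbb E e^{Z/(2\mu)}\le(2e^{1/8})^j\le e^j.
$$
Jensen's inequality gives $\exp(\mathbb E\max Z/(2\mu))\le Ne^j$. ∎

**Lemma 4 (Speed limit for Go-Explore).** *Let $V(j)$ count the cells within graph distance $j$ of $x_0$, and allow $F=\mathbb Z^2$. There are $c,c'>0$, depending only on $L$ and $s_{\max}$, such that for every $D\ge1$, Go-Explore reaches graph distance $D$ within $cD\,V(cD)$ iterations with probability at most $c'e^{-cD}$.*

*Proof.* Give each free cell an independent Poisson clock of rate $s_{\max}$. Each ring carries a uniform mark in $[0,s_{\max}]$ and $L$ uniform actions. Accept a ring, and run its rollout, if the cell is archived and the mark is at most its current score. The accepted rings form a run of Go-Explore. Put $\sigma=D/(40L^3s_{\max})$ and $j=\lceil D/L\rceil$.

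Suppose graph distance $D$ is reached by time $\sigma$. Trace each cell back to the launch cell that discovered it. This gives $j$ distinct cells, starting at $x_0$, that ring in order before $\sigma$, each within $L$ moves of the previous one. At most $5L^2$ cells are within $L$ moves of a given cell. The probability of such a chain is therefore at most
$$
\frac{(5L^2s_{\max}\sigma)^j}{j!}\le(e/8)^j\le e^{-j}.
$$

Next fix a shortest path to a cell at graph distance at most $\sigma/16$. At each of its cells, rings with mark at most $1$ and first action along the path have rate $1/4$. The endpoint is thus unarchived at time $\sigma/2$ with probability at most
$$
\Pr[\mathrm{Poisson}(\sigma/8)\le\sigma/16]\le e^{-\sigma/64}.
$$
There are $V=V(\sigma/16)\le(\sigma+1)^2$ such endpoints. If all are archived by $\sigma/2$, then all their rings in $(\sigma/2,\sigma]$ with mark at most $1$ are accepted. The number of those rings is Poisson with mean $\sigma V/2$, and it exceeds $\sigma V/4$ except with probability $e^{-\sigma/16}$.

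Outside these exceptional events, more than $\sigma V/4$ iterations occur before graph distance $D$ is reached. ∎

**Scales.** A *trial walk* of scale $a$ is a simple random walk from a cell $y$, stopped after $a^2$ steps or on reaching distance $5a$ from $y$, whichever is first. It *loops* if the hull of its trace contains $\Lambda_{2a}(y)$.

There is $p>0$ such that it loops with probability at least $p$ for all large $a$. To see this, note that lengthwise crossings of the four sides of the annulus between radii $3a$ and $4a$ contain a surrounding circuit. Brownian motion follows any given polygonal curve within any tolerance with positive probability. Take a curve in $(-5,5)^2$ that makes the four rescaled crossings with room to spare, and apply Donsker's theorem.

Put $\eta=200^{-100}$. Since $\rho(j)=o(j)$, we may choose an integer $K$ and then a large integer $a$ with
$$
1100K^2\Big[(1-p)^K+K^2\rho(a^2)/a^2\Big]\le\eta. \tag{2}
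$$
Put $\ell=11Ka$. By recurrence, choose $J$ such that a $J$-step simple random walk from $y$ covers $\Lambda_{5\ell}(y)$ with probability at least $1-\eta/2$. Write
$$
\xi=4e^{-L/(128J^2)},\qquad \theta=1/(196L^2s_{\max}).
$$
Finally, choose $C_0\ge20\ell$ so large that the condition
$$
L\ge C_0\ln(2s_{\max}) \tag{3}
$$
implies $L\ge4J^2$, $L\ge5\ell+2$ and $10eL^2\xi/\theta\le\eta$. The constants $K,a,\ell,J,C_0$ are absolute. Lemmas 5 and 6 assume (3).

**Tiles and trials.** Partition $\mathbb Z^2$ into $\ell\times\ell$ *tiles*, and each tile into $a\times a$ *blocks*. For a tile $T$, put $T'=\Lambda_\ell(T)$ and $B_T=\Lambda_{2\ell}(T)$. The tile is *clear* if $\Lambda_{L+1}(B_T)\subseteq F$. Its *regions* are $T'$ and the blocks of $T'$, at most $1100K^2$ in all.

For a region $U$ of a clear tile, a *$U$-trial* begins whenever the agent stands in $U$ with no $U$-trial in progress. It follows the agent until the stopping rule of a trial walk is met. If the rollout ends first, the trial is abandoned. All these trials stay inside $B_T$.

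**Defects.** A rollout is *balanced* if each action occurs in it at most $(1+\frac1{4J})L/4$ times. By Hoeffding's inequality, it is unbalanced with probability at most $\xi$. A clear tile $T$ is *bad* if any of the following occurs during the run, and *good* otherwise.

- **(a)** The first rollout launched from $B_T$ does not cover $B_T$.
- **(b)** The first rollout that ends in $B_T$ is balanced and does not cover $B_T$.
- **(c)** An unbalanced rollout, launched while $B_T\not\subseteq A$, ends in $B_T$.
- **(d)** For some region $U$, either the first $K$ $U$-trials are completed and none loops, or one of the first $K$ $U$-trials visits at least $a^2/K$ cells.

**Lemma 5 (Exploration cannot stop in a good tile).** *Let $T$ be good and $t\ge1$. If $A_t$ meets $T$ and no hole is live after iteration $t$, then $T'\subseteq A_t$.*

*Proof.* Suppose not. Then $B_T\not\subseteq A_t$, and the absence of defects (a)–(c) implies that no rollout so far has started or ended in $B_T$. Hence all trials for the regions of $T$ have been completed. Also, no hole has a rim cell in $B_T$, since that cell's counter would be zero and the hole would be live.

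Suppose one of these trials, started at $y$, looped. An unarchived cell of $\Lambda_{2a}(y)$ would lie in a hole enclosed by the trace. The rim of that hole would lie in $\Lambda_{5a}(y)\subseteq B_T$, which is impossible. So
$$
\text{a looping trial from }y\text{ implies }\Lambda_{2a}(y)\subseteq A_t. \tag{4}
$$

Some rollout went from outside $B_T$ to $T$. On the way it visited cells of $T'$ at each distance $0,\dots,\ell$ from $T$, and every such visit belongs to a $T'$-trial. One trial meets at most $10a+1$ of these distances. There were therefore at least $(\ell+1)/(10a+1)\ge K$ trials. As (d) is absent, one looped. By (4), some block of $T'$ is fully archived.

Now let $Q$ be any fully archived block of $T'$. Its $a^2$ cells are covered by the $Q$-trials so far. Each of the first $K$ visits fewer than $a^2/K$ cells, so there have been more than $K$. Again one looped, and by (4) all blocks neighbouring $Q$ are fully archived.

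This propagates through all the blocks of $T'$, contradicting $T'\not\subseteq A_t$. ∎

**Lemma 6 (Bad tiles are jointly rare).** *Any $j$ distinct clear tiles are all bad with probability at most $25^{-j}$.*

*Proof.* Let $S$ be a set of clear tiles whose boxes $B_T$ are disjoint. We show, for each defect, that all tiles of $S$ have it with probability at most $\eta^{|S|}$.

*Defect (a).* Whether an iteration is the first launch from one of the boxes is known before its actions are drawn. Different boxes have different first launches. Each such rollout meets no obstacle, so it fails to cover its box with conditional probability at most $\eta/2$. Condition successively on these iterations.

*Defect (b).* In each iteration, reveal the launch cell, then the four action counts, and then the order of the actions. Since $T$ is clear, the rollout ends in $B_T$ exactly when the launch cell plus the sum of the actions lies in $B_T$, and in that case no move is blocked. So before the order is revealed, we know whether the rollout is balanced and whether it is the first to end in $B_T$.

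Given balanced counts, the last $J$ actions form any prescribed word with probability at most
$$
\left(\frac{(1+\frac1{4J})L/4}{L-J}\right)^J\le e^{1/4}\cdot\frac43\cdot4^{-J}\le2\cdot4^{-J}.
$$
Read backwards from the endpoint, the last $J$ steps thus have density at most $2$ with respect to a simple random walk. They fail to cover $B_T$ with conditional probability at most $\eta$. A rollout ends in at most one of the boxes, so successive conditioning applies again.

*Defect (c).* At a given iteration, let $Y$ be the set of archived cells that lie in $\Lambda_L(B_T)$ for some $T\in S$ with $B_T\not\subseteq A$. Call the iteration *relevant* if it selects from $Y$. Call a relevant iteration *productive* if its first step archives a new cell. That cell lies in some $\Lambda_{L+1}(B_T)$, a square of side at most $3L$. So at most $9L^2|S|$ iterations are productive.

Each square $\Lambda_L(B_T)$ contributing to $Y$ contains a *frontier cell*, meaning an archived cell with an unarchived neighbour. This neighbour is free because $T$ is clear. Every cell of $Y$ is therefore within distance $3L$ of a frontier cell of $Y$, so frontier cells make up at least a fraction $1/(49L^2)$ of $Y$. Their scores are at least $1$. The other cells of $Y$ are on no rim, so their scores are at most $s_{\max}$. Hence a relevant iteration is productive with conditional probability at least $\theta$.

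List the relevant iterations that are productive or unbalanced. Each entry is unbalanced with conditional probability at most $\xi/\theta$. If all tiles of $S$ have defect (c), at least $|S|$ entries are unbalanced, and the first $|S|$ of these occur among the first $10L^2|S|$ entries. This has probability at most
$$
\binom{10L^2|S|}{|S|}(\xi/\theta)^{|S|}\le(10eL^2\xi/\theta)^{|S|}\le\eta^{|S|}.
$$

*Defect (d).* Fix one region $U_T$ for each $T\in S$. Trials for different tiles stay in disjoint boxes, so they never overlap in time. We can therefore generate the run by giving each $T$ an independent sequence of independent trial walks. The $i$th $U_T$-trial follows the increments of the $i$th walk in the sequence, and any unused increments are discarded. All other actions are drawn independently.

A defect at $U_T$ implies that none of the first $K$ walks of $T$ loops, or that one of them visits at least $a^2/K$ cells. These events are independent across $T$. By Markov's inequality, each has probability at most $(1-p)^K+K^2\rho(a^2)/a^2$. Summing over the choices of regions and using (2) gives $\eta^{|S|}$.

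*Combining the defects.* Tiles whose indices agree modulo $5$ in both coordinates have disjoint boxes. Among $j$ bad tiles, at least $j/100$ share both a residue class and a defect. A union bound over the subset and the defect gives $4\cdot2^j\eta^{j/100}\le25^{-j}$. ∎

### A.4 Theorem 1: self-sustaining holes

An idle iteration is a *stall* if some component $R$ of $\mathbb Z^2\setminus A$ has a wide rim cell $x$ such that $R$ is unbounded or $R\not\subseteq\Lambda_r(x)$.

**Theorem 1 (self-sustaining holes, restated).** *Assume (3), $\alpha>0$ and $u_{\max}\ge1$. The expected number of stalls in an entire run of TopoExplore is at most $Cs_{\max}$. This includes $F=\mathbb Z^2$, where TopoExplore satisfies*
$$
\mathbb E|A_t|\ge\tfrac{\delta}{4}(t-Cs_{\max})
$$
*and Go-Explore satisfies $\mathbb E|A_t|=O(t^{2/3})$ for fixed $L$ and $s_{\max}$.*

*Proof.* The *radius* of $A$ is its largest distance from $x_0$. Let $I_m$ count the stalls at which the radius is $m$. Only $m\le N$ can occur.

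Consider such a stall with $m\ge2$, witnessed by $R$ and $x$. Put $r_m=\min(\lfloor m/2\rfloor,r)$. We claim that $\operatorname{rim}(R)$ reaches distance $r_m$ from $x$.

- If $R$ is unbounded, its rim contains the extreme cells of $A$ in all four directions. Two of them are at distance at least $m$, so one is at distance at least $m/2$ from $x$.
- If $R$ is bounded, start at a cell of $R\setminus\Lambda_r(x)$ and move away from $x$ along a coordinate direction. The first archived cell reached is a rim cell outside $\Lambda_r(x)$.

The rim is 8-connected, so it contains an 8-path from $x$ to distance $r_m$ inside $\Lambda_{r_m}(x)$. Every tile met by this path is clear, because $x$ is wide and $3\ell+L+1\le2L$. Each such tile contains an archived cell with an unarchived neighbour. By Lemma 5 it is bad.

Erasing loops gives a self-avoiding 8-path of $j=\lfloor r_m/\ell\rfloor+1$ bad tiles whose first tile meets $\Lambda_m(x_0)$. By Lemma 6,
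$$
\Pr[I_m>0]\le(2m+1)^2(8/25)^j\le(2m+1)^2e^{-r_m/\ell}\le C(m+1)^{-18}.
$$
The last step uses $r\ge20\ell\ln m$. The final bound also holds for $m\le1$ after enlarging $C$.

At a stall, $x$ has a free unarchived neighbour. By (1), a stall at radius $m$ enlarges the archive with conditional probability at least $1/(4s_{\max}(2m+1)^2)$. At most $(2m+1)^2$ of these stalls can do so. Comparison with a sum of geometric variables gives $(\mathbb EI_m^2)^{1/2}\le6s_{\max}(2m+1)^4$. By Cauchy–Schwarz,
$$
\sum_m\mathbb EI_m\le\sum_m(\mathbb EI_m^2)^{1/2}\Pr[I_m>0]^{1/2}\le Cs_{\max}\sum_m(m+1)^{-5},
$$
which proves the first claim.

On $\mathbb Z^2$, every idle iteration is a stall, and every busy iteration finds a new cell with probability at least $\delta/4$. This gives the bound for TopoExplore. For Go-Explore, apply Lemma 4 with $D$ a large multiple of $t^{1/3}$. Then $|A_t|\le(2D+1)^2$ except with probability $c'e^{-cD}$, and $|A_t|\le1+Lt$ always. ∎

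### A.5 Theorem 2: unconditional separation

Let $\tau(Y)$ be the first $t$ with $Y\cap F\subseteq A_t$ under TopoExplore. Put
$$
\beta=4\delta^{-1}(N+u_{\max}W).
$$

**Theorem 2 (unconditional separation, restated).** *Let $F$ be any finite world, let $A_0=\{x_0\}$, and assume (3).*

*(i) If $u_{\max}\ge7\ln N$, then*
$$
\mathbb E\,\tau(\operatorname{hull}\Omega_0)\le\beta+Cs_{\max},\qquad
\Pr[\tau(\operatorname{hull}\Omega_0)>3\beta]\le Cs_{\max}/N.
$$

*(ii) If $u_{\max}\ge7\ln N$, then for every $d$,*
$$
\mathbb E\,\tau(\operatorname{hull}\Omega_d)\le\beta+Cs_{\max}N(d+\ln N).
$$

*(iii) For every $u_{\max}\ge1$, the bound in (ii) holds for $\mathbb E\,\tau(\Omega_d)$.*

*(iv) Suppose all chamber interiors are at graph distance at least $D$ from $x_0$. Then Go-Explore, or any rule with scores in $[1,s_{\max}]$, enters some chamber within $cD\,V(cD)$ iterations with probability at most $c'e^{-cD}$. Here $c,c'$ are as in Lemma 4.*

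*Proof.* Part (iv) is Lemma 4. For the other parts, busy iterations contribute at most $\beta$ in expectation by Lemma 1, and stalls at most $Cs_{\max}$ by Theorem 1. Call the remaining idle iterations *ordinary*. For each $y\in\Omega_d$, fix a self-avoiding free path $\pi_y$ from $x_0$ to $y$ with at most $d$ narrow cells.

*(i) and (ii).* Consider an ordinary iteration with $y\notin\operatorname{hull}(A)$. Let $h$ be the first cell of $\pi_y$ outside the hull, and let $x$ be its predecessor. Then $x$ is on the rim of the unbounded component. Since the iteration is not a stall, $x$ is narrow.

By (1), $h$ is archived with probability at least $1/\mu$. This can happen at most once for each narrow cell of $\pi_y$. By Lemma 3, the expected number of ordinary iterations with $\Omega_d\not\subseteq\operatorname{hull}(A)$ is at most $2\mu(d+\ln N)$. When $d=0$ there are none.

Once $\Omega_d\subseteq\operatorname{hull}(A)$, we also have $\operatorname{hull}(\Omega_d)\subseteq\operatorname{hull}(A)$. Every remaining target then lies in a hole. By Lemma 2, the further idle iterations before all targets are archived have mean at most
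$$
4s_{\max}N^2(3/4)^{7\ln N}\le4s_{\max}.
$$
This proves both expectation bounds.

In (i), the idle iterations up to $\tau$ have mean at most $Cs_{\max}$. They exceed $\beta\ge N$ with probability at most $Cs_{\max}/N$. The busy iterations exceed $2\beta$ with probability at most $e^{-N/4}$. Together these give the tail bound.

*(iii).* Consider an ordinary iteration with $y\in\Omega_d$ unarchived. If $y$ is within graph distance $2r$ of $A$, call it a success when that distance decreases. There are at most $2r$ such successes.

Otherwise let $x$ be the last archived cell of $\pi_y$. It is on the rim of the component $R$ containing $y$. If $x$ were wide, the absence of a stall would give $R\subseteq\Lambda_r(x)\subseteq F$, placing $y$ within graph distance $2r$ of $x$. So $x$ is narrow. Call it a success when the successor of $x$ on $\pi_y$ is archived. There are at most $d$ such successes.

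In both cases a success has probability at least $1/\mu$ by (1). Apply Lemma 3 with $j=d+2r$. ∎

### A.6 Theorem 3: sharpness of the width

**Theorem 3 (sharpness of the width, restated).** *Fix $L$, $s_{\max}$ and $\varepsilon\in(0,1)$. There is $c>0$ with the following property. Put $v=\lfloor c\ln n\rfloor$, $F=\{-v,\dots,n+v\}\times\{-v,\dots,v\}$ and $x_0=(0,0)$. The probability that TopoExplore reaches column $n$ within $n^{2-\varepsilon}$ iterations tends to zero as $n\to\infty$, uniformly in $\alpha$ and $u_{\max}$.*

*Proof.* Since $F$ is a rectangle, every hole consists of free cells. For large $n$, choose at least $n/(3L)$ disjoint *zones* of $L$ consecutive columns, strictly between columns $n/2$ and $n$. Put $M=(L+2)(2v+1)$.

At each bonus draw $(x,R)$, fix a neighbour $h\in R$ of $x$. Call the rollout *tame* if it alternates between $x$ and $h$, which has probability $4^{-L}$. Generate the run by giving each zone independent coins of that bias, the $i$th coin deciding whether the zone's $i$th bonus rollout is tame. A zone is a *barrier* if its first $M$ coins all say tame.

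Zones are barriers independently with probability $4^{-LM}$. For small $c$ and large $n$ this is at least $n^{-\varepsilon/3}$. With probability tending to one, there are then at least $n^{1-\varepsilon/2}$ barriers.

Each tame rollout archives one of the $M$ cells in its zone or the two adjacent columns. So a barrier receives at most $M$ bonus draws, all of them tame. The first rollout to reach the column just beyond a barrier is launched from that barrier. It cannot be tame, because holes lie inside the archive's bounding box. It is therefore a base draw from the rightmost $L$ columns of an archive with at least $n/2$ cells.

An iteration is such a draw with conditional probability at most $2s_{\max}M/n$. Their expected number in $n^{2-\varepsilon}$ iterations is $O(n^{1-\varepsilon}\log n)$. Each barrier needs its own such draw, so Markov's inequality finishes the proof. ∎

In this world $N=\Theta(n\log n)$ and $W=0$, and $\Lambda_v(x)\subseteq F$ for every $x$ on the segment from $x_0$ to $(n,0)$. Theorem 2(i) would therefore be false if wide cells needed only $o(\log N)$ clearance.

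### A.7 What is not claimed

The constant $C_0$ is very large and we have not computed it. We do not claim that the rollout lengths in Carlson's experiments satisfy (3), and we report no experiments. The proofs use planarity and uniformly random rollouts. The term $u_{\max}W$ relies on counters being inherited when a hole splits.

TopoExplore is not the only way to explore a deterministic grid in linear time, since depth-first search with restores also does so. Our result is that the published homology bonus attains that rate from a single cell in open fields with few walls, and that no rule with bounded score ratio and the same rollouts can.
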